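# Cluster Sizes and the Facets of the Precedence Constrained Generalized Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP) asks for a cheapest tour that visits one node in each of $m$ clusters and respects a partial order on the clusters. The facets of its polytope found by Khachai, Battaïa, Khachay and Sadykov come from instances with singleton clusters by cloning nodes. We ask when *all* facets come by cloning from instances with clusters of bounded size, and answer this question for every fixed order with $m\ge3$ and every fixed size $d$ of the depot cluster. They do exactly when $d=1$ and the incomparability graph of the order is a forest, or $d=2$ and this graph has maximum degree at most one. In these cases we describe the polytope completely by inequalities with coefficients $0,\pm1$. In all other cases, with $k$ nodes in each non-depot cluster, the largest integer coefficient required by a facet is $2^{\Theta(k)}$, and there are $2^{\Theta(k\log k)}$ facets up to relabeling. A third behavior appears when $m\ge5$ and one free cluster is kept a singleton. The largest required coefficient is then $\Theta(k^r)$ if $d=1$ and the remaining clusters have exactly $r$ incomparable pairs, all disjoint. Otherwise it is $2^{\Theta(k)}$.

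## 1 Introduction

In the Generalized Traveling Salesman Problem (GTSP), the nodes of a network are partitioned into clusters, and a tour has to visit one node of each cluster. The PCGTSP also prescribes that some clusters be visited before others. Such constraints occur, for example, in the planning of inspection by coordinate measuring machines (Salman et al. (2016)).

The polyhedral theory of these problems proceeds from small clusters to large ones. Fischetti et al. (1995) lift facets for the symmetric GTSP by adding nodes to clusters one at a time. Balas et al. (1995) treat precedence constraints with singleton clusters and give conditions under which their $\pi$- and $\sigma$-inequalities induce facets. Khachai et al. (2022) combine the two approaches. Assuming that some singleton cluster is free of precedence constraints, they give conditions under which these facets survive when nodes are cloned. All the cutting planes of their branch-and-cut algorithm treat the nodes of a cluster alike, and they remark that the difficulty of an instance is governed mainly by the number of clusters.

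This suggests a converse question. *If the order is fixed and the clusters grow, do new kinds of facets eventually stop appearing?* If so, finitely many small instances determine the polytope for all cluster sizes. Computational hardness is no obstacle, because the PCGTSP with a fixed number of clusters is polynomially solvable. The universality theorem of Billera and Sarangarajan (1996) for traveling salesman polytopes does not apply either, since it needs a growing number of clusters.

Polyhedra of clustered problems without precedence constraints were studied in a common framework by Feremans et al. (2011). The results closest to our question, however, concern contingency tables. For three linearly ordered clusters, the PCGTS polytope spans the cone of two-dimensional margins of three-way tables. Eriksson et al. (2006) study cloning for this cone under the name of *collapsing*. They deduce from Vlach (1986) that all facets for $2\times p\times q$ tables come from $2\times2\times2$ tables, and they compute non-collapsible facets for small larger formats. De Loera and Onn (2006) show that every rational polytope can be represented by the $3\times p\times q$ tables with given margins. Thus a threshold between depot sizes two and three is already visible in this special case. We are not aware of earlier results on the role of the order.

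The contributions of this paper are as follows.

(i) We determine all orders and depot sizes for which cloning from bounded instances gives every facet, and we describe the corresponding polytopes completely. For a singleton depot, the obstructions are three pairwise incomparable clusters and two mutually incomparable two-element chains.

(ii) In all other cases, we determine the largest required coefficient and the number of facets, up to constant factors in the exponent.

(iii) In the setting of Khachai et al. (2022), with a singleton free cluster, we obtain the corresponding classification for $m\ge5$. Here polynomial growth of every degree occurs, and the degree is a number of incomparable pairs.

Section 2 states the problem and the main theorems. Section 3 gives the complete descriptions. Section 4 constructs the facets with large coefficients and proves the upper bounds. Section 5 concludes.

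## 2 Problem statement

An instance consists of a digraph $G=(V,E)$ on $n$ nodes, a partition $\mathcal C=\{C_1,\dots,C_m\}$ of $V$ with $m\ge3$, and a partial order $\prec$ on the clusters other than the *depot* $C_1$. We put $d=|C_1|$. A *feasible tour* is a directed cycle that contains one node of each cluster and, read from the depot, visits the clusters consistently with $\prec$.

A *link* is an ordered pair $(A,B)$ of distinct non-depot clusters such that $A$ and $B$ are incomparable or $B$ covers $A$. As after the preprocessing of Balas et al. (1995), $E$ consists of all arcs that can occur in a feasible tour. These are the arcs from the depot to minimal clusters, from maximal clusters to the depot, and from $A$ to $B$ for every link $(A,B)$.

The *PCGTS polytope* $P^=\subset\mathbb R^E$ is the convex hull of the incidence vectors of feasible tours. We omit the node variables $z_v=x(\delta^+(v))$. Since $x(\delta^+(C_1))=1$ on $P^=$, we write every inequality in the form $c^Tx\ge0$.

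### 2.1 Preliminaries

Let $C(v)$ be the cluster of a node $v$. For a non-depot cluster $C$, let $\pi(C)$, $\sigma(C)$ and $\iota(C)$ be the sets of other non-depot clusters that precede $C$, succeed $C$, and are incomparable with $C$. The cluster is *free* if $\pi(C)=\sigma(C)=\varnothing$. The *incomparability graph* $\Gamma$ has the non-depot clusters as vertices and joins $C$ to the members of $\iota(C)$.

For node sets $X,Y$, not necessarily disjoint, $x(X,Y)$ is the sum of $x$ over the arcs with tail in $X$ and head in $Y$. In this notation, a set of clusters stands for its union.

**Observation 1.** *(a) A cluster outside a connected subgraph of $\Gamma$ that is comparable with all its vertices lies above all of them or below all of them.*

*(b) If $\iota(W)\cap\iota(W')$ has at least two members, where possibly $W=W'$, then it contains both clusters of some link.*

Part (a) follows from transitivity, applied to each edge. The set in (b) contains every cluster lying between two of its members, so it contains an incomparable pair or a covering pair.

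### 2.2 Main results

The *resolution* of a facet is the least $t$ with the following property: the facet is induced by some $c^Tx\ge0$, and each cluster can be split into at most $t$ classes so that $c_{uv}$ depends only on the classes of $u$ and $v$. Such an inequality is obtained by cloning nodes in an instance with at most $t$ nodes per cluster. The $\pi$- and $\sigma$-facets of Khachai et al. (2022) have resolution 1.

The *height* of a facet is the least value of $\|c\|_\infty$ over all integer vectors $c$ inducing it.

For a family of instances indexed by a cluster size $k$, let $\rho(k)$ and $h(k)$ be the largest resolution and the largest height of a facet. Let $\nu(k)$ be the number of facets up to permutations of the nodes within clusters. Asymptotic statements refer to $k\to\infty$, with constants depending on $m$ and $d$.

**Theorem 1.** *Fix the order and $d$, and let each non-depot cluster have $k$ nodes.*

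*(i) Suppose that $d=1$ and $\Gamma$ is a forest, or that $d=2$ and $\Gamma$ has maximum degree at most one. Then $\nu(k)=k^{O(1)}$, and every facet has height 1 and resolution at most $2d$. The last two bounds hold for arbitrary sizes of the non-depot clusters.*

*(ii) In all other cases,*
$$\rho(k)=\Theta(k),\qquad h(k)=2^{\Theta(k)},\qquad \nu(k)=2^{\Theta(k\log k)}. \tag{1}$$

**Theorem 2.** *Fix $d$ and an order with $m\ge5$ that has a free cluster $C_{Balas}$. Let $C_{Balas}$ be a singleton, let the other non-depot clusters have $k$ nodes each, and put $\Gamma'=\Gamma-C_{Balas}$.*

*(i) If $d=1$ and $\Gamma'$ has maximum degree at most one and $r$ edges, then $h(k)=\Theta(k^r)$. Moreover, $\rho(k)\le2$ for $r=0$, and $\rho(k)=\Theta(k)$ for $r\ge1$.*

*(ii) In all other cases, (1) holds.*

### 2.3 Network flow model

We use the dynamic program of Held and Karp (1962) as a flow model, in the standard way (Martin et al. (1990)). A *state* at a non-depot node $v$ is a triple $(o,I,v)$, where $o\in C_1$ and $I$ is an ideal of $\prec$ in which $C(v)$ is maximal. Add a source, a sink and the following transitions, each called a *copy* of an arc of $G$:

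- from the source to $(o,\{C(v)\},v)$, a copy of $(o,v)$;
- from $(o,I,u)$ to $(o,I\cup\{C(v)\},v)$, where $C(v)\notin I$, a copy of $(u,v)$;
- from $(o,\mathcal C\setminus\{C_1\},u)$ to the sink, a copy of $(u,o)$.

This network is acyclic, and its source–sink paths correspond to the feasible tours. Hence $x\in P^=$ if and only if some unit flow has total value $x_e$ on the copies of each arc $e$.

**Observation 2.** *For fixed $o$, the states at a node of $A$ correspond to the ideals of $\iota(A)$. The copies of an arc of a link $(A,B)$ correspond to the ideals of $\iota(A)\cap\iota(B)$. An arc incident with the depot has one copy.*

Indeed, membership in $I$ is forced for every cluster outside the indicated set, and any ideal of that set completes the forced choices.

## 3 Valid inequalities and complete descriptions

We use the theorem of Gale (1957). In a digraph with capacities $x\ge0$ and node supplies $b$ summing to zero, there is a flow $0\le y\le x$ with net outflow $b(v)$ at each node $v$ if and only if $b(S)\le x(\delta^+(S))$ for every node set $S$.

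### 3.1 Singleton depot

Every feasible tour satisfies
$$x\ge0,\qquad x(\delta^+(v))=x(\delta^-(v))\quad(v\in V),\qquad x(\delta^+(C))=1\quad(C\in\mathcal C). \tag{2}$$
For a non-depot cluster $W$, define the node sets
$$L_W=C_1\cup\pi(W),\qquad M_W=W\cup\pi(W),\qquad N_W=\iota(W).$$

**Proposition 1.** *For every non-depot cluster $W$ and every node set $S\subseteq N_W$, the inequality*
$$x(L_W,S)\le x(S,M_W)+x(S,N_W\setminus S) \tag{3}$$
*is valid for $P^=$.*

*Proof.* The part of a tour from the depot to $W$ contains all the arcs of the tour from $L_W$ to $S$. It leaves $S$ as often as it enters $S$, and each leaving arc ends in $M_W$ or $N_W\setminus S$. □

Like the $\sigma$-inequalities of Balas et al. (1995), inequalities (3) express that the tour reaches $W$ before $\sigma(W)$. The set $S$, however, may cut through clusters.

**Theorem 3.** *If $d=1$ and $\Gamma$ is a forest, then (2) and (3) describe $P^=$, whatever the sizes of the non-depot clusters.*

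*Proof.* Let $x$ satisfy (2) and (3). We first construct a flow $y^W$ for each non-depot cluster $W$, and then combine these flows in the state network.

Every arc with tail in $L_W$ has its head in $M_W\cup N_W$. Every arc with head in $M_W$ has its tail in $L_W\cup N_W$. The sets $L_W$ and $M_W$ consist of equally many clusters, so (2) gives $x(L_W,N_W)=x(N_W,M_W)$. Thus the supplies
$$b(v)=x(L_W,v)-x(v,M_W)\qquad(v\in N_W)$$
sum to zero. By (3) and Gale's theorem, some flow $0\le y^W\le x$ on the arcs inside $N_W$ has net outflows $b$.

Extend $y^W$ to the arcs with exactly one end in $N_W$. Put $y^W_e=x_e$ if $e$ goes from $L_W$ to $N_W$ or from $N_W$ to $M_W$, and $y^W_e=0$ otherwise. Now $y^W$ is conserved at each node of $N_W$.

Call a state $(o,I,v)$ *$W$-early* if $W\notin I$. Suppose $e$ has exactly one end $v$ in $N_W$. If $e$ goes from $L_W$ to $v$ or from $v$ to $M_W$, all its copies meet $v$ in a $W$-early state. Otherwise none does.

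Since $\Gamma$ has no 4-cycle, an arc $e$ lies inside $N_W$ for at most one $W$. If there is no such $W$, then $e$ has one copy, and we give it flow $x_e$. Otherwise $e$ has two copies. We give $y^W_e$ to the copy joining $W$-early states and $x_e-y^W_e$ to the other. Conservation of $y^W$ now says that, for each $v\in N_W$, the flow imbalances of the $W$-early states at $v$ sum to zero.

Since $\Gamma$ has no triangle, $\iota(C(v))$ is a chain $W_1\prec\dots\prec W_q$. Number the states at $v$ by $0,\dots,q$, according to how many of these clusters have been visited. The $W_j$-early states are $0,\dots,j-1$, so their imbalances sum to zero for every $j$. By (2), the imbalances of all $q+1$ states also sum to zero. Hence every state is balanced. We have a unit flow projecting to $x$, and so $x\in P^=$. □

### 3.2 Depot with two nodes

Suppose that $\Gamma$ has maximum degree at most one. We call its components *blocks*. By Observation 1(a), they are linearly ordered.

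Split each node $v$ of a two-cluster block into two *ports* $v^1$ and $v^2$, used when $v$ is first or second in its block. The port $v^1$ receives the arcs from outside the block and sends the arcs to the partner cluster. The port $v^2$ takes the other arcs at $v$. A node of a one-cluster block is its own port.

Let $U$ be the set of ports, and regard $E$ as a set of arcs on $U\cup C_1$. The digraph on $U$ is acyclic, and the feasible tours are the cycles through exactly one depot node.

**Theorem 4.** *If $C_1=\{o,o'\}$ and $\Gamma$ has maximum degree at most one, then $P^=$ is described by (2), flow conservation at every port, and*
$$x(o,S)\le x(S,o)+x(S,U\setminus S)\qquad(S\subseteq U). \tag{4}$$

*Proof.* For a tour through $o'$, the left side of (4) is zero. A tour through $o$ avoids $o'$ and leaves $S$ as often as it enters it. So the system is valid.

Conversely, let $x$ satisfy the system. Apply Gale's theorem on $U$ with supplies $b(p)=x(o,p)-x(p,o)$. Extend the resulting flow $y$ by $x$ on the arcs at $o$ and by zero on the arcs at $o'$. Then $y$ and $x-y$ are nonnegative circulations, avoiding $o'$ and $o$ respectively. Both decompose into feasible tours, and the total weight is $x(\delta^+(C_1))=1$. □

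*Proof of Theorem 1(i).* Each facet is induced by $x_e\ge0$ or by an inequality (3) or (4). All coefficients are $0$ or $\pm1$. The first two kinds need at most two classes per cluster. For (4), classify a node by the set of its ports that lie in $S$, which gives at most four classes. Up to relabeling, an inequality (3) or (4) is determined by the class sizes and, for (3), by $W$. Hence $\nu(k)=k^{O(1)}$. □

## 4 Facets of the PCGTS polytope

### 4.1 Facets that encode a set of integers

A facet has many inducing inequalities, so lower bounds require an invariant. For a link $(A,B)$ and nodes $a_0\in A$, $b_0\in B$, put
$$\Delta_c(a,b)=c_{a_0b}+c_{ab_0}-c_{ab}-c_{a_0b_0}\qquad(a\in A,\ b\in B).$$
Take a feasible tour in which $B$ directly follows $A$, and let $T_{ab}$ be the tour obtained by substituting $a$ and $b$ into it. Then
$$\Delta_c(a,b)=c(T_{a_0b})+c(T_{ab_0})-c(T_{ab})-c(T_{a_0b_0}).$$
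Thus $\Delta_c$ depends only on the values of $c^Tx$ on $P^=$. In particular, a facet determines $\Delta_c$ up to a positive factor.

Let $\Omega$ be a finite set of nonnegative integers containing 0 and 1. We say that $c$, or a facet induced by $c$, *encodes* $\Omega$ if, for some arc $(a_0,b_0)$ of a link $(A,B)$ and some $\theta>0$,
$$\Big\{\max_{a\in A}\Delta_c(a,b):\ b\in B\Big\}=\theta\,\Omega .$$

**Observation 3.** *A facet encoding $\Omega$ has resolution at least $|\Omega|$ and height at least $\frac14\max\Omega$. A facet encodes at most $n^2$ sets, and relabeling nodes within clusters does not change these sets.*

Indeed, nodes of $B$ in the same class give equal columns of $\Delta_c$. If $c$ is integral, then $\theta\ge1$, because $1\in\Omega$. Finally, $\theta$ is the least positive column maximum, so $(a_0,b_0)$ determines $\Omega$.

**Lemma 5.** *Let $E'\subseteq E$ contain all arcs of a link $(A,B)$, and let $c\in\mathbb R^{E'}$ encode $\Omega$ at an arc $(a_0,b_0)$ of this link. Suppose that $c(T)\ge0$ for all feasible tours $T\subseteq E'$, and call such a tour* tight *if $c(T)=0$. If $\Delta_{c'}$ is a scalar multiple of $\Delta_c$ for every $c'$ that vanishes on all tight tours, then some facet of $P^=$ encodes $\Omega$.*

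*Proof.* Give large coefficients to the arcs outside $E'$, so that $c^Tx\ge0$ becomes valid. By Farkas' lemma, applied to the cone generated by $P^=$, we have $c^Tx=\sum_i\mu_i\,c_i^Tx$ on $P^=$, with $\mu_i>0$ and facet-inducing vectors $c_i$. Each $c_i$ vanishes on the tight tours, so $\Delta_{c_i}=\theta_i\Delta_c$. As $\Delta_c\ne0$, we get $\sum_i\mu_i\theta_i=1$. Hence some $\theta_i$ is positive. □

### 4.2 Facets of exponential height

Call $\Omega=\{0,w_0,\dots,w_\ell\}$ an *addition chain* if $1=w_0<\dots<w_\ell$ and each $w_i$ with $i\ge1$ is a sum $w_i'+w_i''$ of two earlier terms, possibly equal. If a function $g$ on $\Omega$ satisfies $g(0)=0$ and $g(w_i)=g(w_i')+g(w_i'')$ for all $i\ge1$, then $g(w)=g(1)\,w$. We give two ways of imposing these equations through tight tours.

A *context* of a link $(A,B)$ is a path $R$ through the other $m-2$ clusters such that the cycle $(a,b,R)$ is a feasible tour for all $a\in A$, $b\in B$. Three contexts $R_1,R_2,R_3$ are *independent* if their first nodes are distinct, their last nodes are distinct, and the union of the tours $(a,b,R_j)$ contains no other feasible tour.

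The next lemma is a counterpart for facets of the three-layer phenomenon of De Loera and Onn (2006). Its proof uses the classical von Staudt construction of sums from lines in three directions.

**Lemma 6.** *Let $\Omega$ be an addition chain. If a link $(A,B)$ has three independent contexts and $|A|,|B|\ge4|\Omega|$, then some facet encodes $\Omega$.*

*Proof.* Let $R_j$ run from $s_j$ to $t_j$, and let $E'$ be the union of the tours $(a,b,R_j)$. Label the nodes of $A$ and $B$ by the points of
$$\Xi=\{(w,0,0),\,(0,w,0),\,(w,w,0):w\in\Omega\}\ \cup\ \{(w_i,w_i'',0):1\le i\le\ell\},$$
using every point in both clusters. Write $(v_1,v_2,v_3)$ for the label of $v$. Put
$$c_{t_ja}=a_j,\qquad c_{bs_j}=-b_j,\qquad c_{ab}=\max_j\,(b_j-a_j),$$
and put $c=0$ on the arcs of the contexts. The tour $(a,b,R_j)$ has cost $c_{ab}-(b_j-a_j)\ge0$. It is tight exactly when $j$ attains the maximum.

Let $a_0$ and $b_0$ have label zero. Then $\Delta_c(a,b)=\max(b_1,b_2)-c_{ab}$. Here $c_{ab}\ge0$, with equality for equal labels, so $c$ encodes $\Omega$.

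Let $c'$ vanish on the tight tours. The $c'$-cost of $(a,b,R_j)$ has the form $\tilde c_{ab}+\alpha_j(a)-\beta_j(b)$, where $\Delta_{\tilde c}=\Delta_{c'}$. By absorbing $\alpha_3(a)-\beta_3(b)$ into $\tilde c_{ab}$, we may assume $\alpha_3=\beta_3=0$. By shifting $\alpha_j$ and $\beta_j$ by a common constant, we may also assume $\alpha_j(a_0)=0$.

If $a$ and $b$ have equal labels, all three tours through them are tight, so $\alpha_j(a)=\beta_j(b)$. Therefore $\alpha_j$ and $\beta_j$ are the same function $f_j$ of the label, with $f_3=0$ and $f_j(0)=0$.

Suppose that $\xi,\xi'\in\Xi$ and that two coordinates $i\ne j$ of $\xi-\xi'$ are equal. There is only one other coordinate, so both are maximal in $\xi-\xi'$ or both are maximal in $\xi'-\xi$. The two corresponding tight tours give
$$f_i(\xi)-f_j(\xi)=f_i(\xi')-f_j(\xi').$$
Taking $j=3$ shows that $f_1(\xi)=g_1(\xi_1)$ and $f_2(\xi)=g_2(\xi_2)$ for some functions $g_1,g_2$ on $\Omega$. Now take $(i,j)=(1,2)$. Comparing $(w,w,0)$ with the zero label gives $g_1=g_2=:g$. Comparing each point $(w_i,w_i'',0)$ with $(w_i',0,0)$ gives $g(w_i)=g(w_i')+g(w_i'')$. Hence $g(w)=\theta w$ for some $\theta$.

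Each arc $(a,b)$ lies on a tight tour, so $\tilde c_{ab}=\theta c_{ab}$. Lemma 5 applies. □

**Lemma 7.** *(a) Let $(A,B)$ be a link with $q=|\iota(A)\cap\iota(B)|$. Suppose that every other cluster, including the depot, has at least $\kappa$ nodes. If $\kappa(q+1)\ge3$, then $(A,B)$ has three independent contexts.*

*(b) In the setting of Theorem 2, if $d\ge2$ and $k\ge3$, then some link not involving $C_{Balas}$ has three independent contexts.*

*Proof.* (a) List the clusters other than $A$ and $B$ as follows: the depot, then $(\pi(A)\cup\pi(B))\setminus\{A\}$, then $\iota(A)\cap\iota(B)$, then the rest. Order each group consistently with $\prec$. The pair $A,B$ can be inserted into any of the $q+1$ gaps before, within or after the third group.

Take $\kappa$ node-disjoint cycles through the listed clusters in this order. For $m=3$, these are formal loops at depot nodes. Deleting from one cycle the arc at one of the gaps gives a context. The $\kappa(q+1)$ contexts so obtained have distinct first nodes and distinct last nodes. Choose any three.

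A feasible tour in the corresponding union goes from $A$ to $B$ and then follows one of the cycles through all its nodes. This path is determined by its last node, so it is one of the chosen contexts.

(b) Let $C_{Balas}=\{\omega\}$, and let $o,o'$ be distinct depot nodes. Take a linear extension of the other $m-2\ge3$ clusters, starting with $A,B$. Let $\Pi_1,\Pi_2,\Pi_3$ be node-disjoint paths through its remaining clusters, in order. Then
$$R_1=(\omega,\Pi_1,o),\qquad R_2=(\Pi_2,\omega,o'),\qquad R_3=(\Pi_3,o,\omega)$$
are contexts with distinct first nodes and distinct last nodes. In their union, only $\omega$ has two outgoing arcs, and $o'$ has none. A path that starts at the first node of $R_j$ and visits each cluster other than $A,B$ exactly once is therefore $R_j$. □

Lemma 7 does not cover three incomparable clusters with a singleton depot. This case needs a second construction.

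**Lemma 8.** *Let $\Omega$ be an addition chain. If three pairwise incomparable clusters have at least $4|\Omega|$ nodes each, then some facet encodes $\Omega$.*

*Proof.* The three clusters can be visited consecutively, in any order, directly after all their predecessors. Fix an order of the other clusters that allows this, and fix one node in each of them. This gives a path $R$ through the depot, from a node $s$ to a node $t$. Let $E'$ be the union of the tours $(u,v,u',R)$, where $u,v,u'$ represent the three clusters in any order. It contains no other feasible tour.

Let $Y$ be one of the three clusters, and let $X,Z$ be the other two. Give each $v\in Y$ a quadruple of labels
$$\big(\mathrm{in}_X(v),\ \mathrm{out}_Z(v),\ \mathrm{in}_Z(v),\ \mathrm{out}_X(v)\big).$$
In each of the three clusters, use exactly the quadruples
$$(w,0,w,0),\ \ (w,0,0,w),\ \ (0,w,w,0)\quad(w\in\Omega),\qquad (w_i',w_i'',w_i,0)\quad(1\le i\le\ell). \tag{5}$$
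The first two entries of a quadruple have the same sum as the last two. Denote this sum by $\tau(v)$. Call a node *null* if all its labels are zero.

For an arc $(u,v)$ from any $X$ to any $Y$ among the three clusters, put
$$\mu_{uv}=\max(\mathrm{out}_Y(u),\mathrm{in}_X(v)),\qquad c_{uv}=\mu_{uv}-\tau(v).$$
Put $c_{vs}=\tau(v)$, and $c=0$ on the rest of $E'$. For $u\in X$, $v\in Y$, $u'\in Z$, the tour $(u,v,u',R)$ has cost
$$\mu_{uv}+\mu_{vu'}-\tau(v)=\big(\mu_{uv}-\mathrm{in}_X(v)\big)+\big(\mu_{vu'}-\mathrm{out}_Z(v)\big)\ge0 .$$
It is tight exactly when $\mathrm{out}_Y(u)\le\mathrm{in}_X(v)$ and $\mathrm{in}_Y(u')\le\mathrm{out}_Z(v)$.

Let $A,B$ be two of the three clusters, with null nodes $a_0,b_0$. Then $\Delta_c(a,b)=\min(\mathrm{out}_B(a),\mathrm{in}_A(b))$, so $c$ encodes $\Omega$.

Let $c'$ vanish on the tight tours. Put
$$\mu'_{uv}=c'_{tu}+c'_{uv}+c'_{vs},\qquad \tau'(v)=c'_{tv}+c'_{vs}-c'(R).$$
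The $c'$-cost of $(u,v,u',R)$ is $\mu'_{uv}+\mu'_{vu'}-\tau'(v)$, and $\Delta_{\mu'}=\Delta_{c'}$.

Consider the arcs $(u,v)$ from $X$ to $Y$. Placing a null node after $v$ shows that $\mu'_{uv}$ does not depend on $u$ as long as $\mathrm{out}_Y(u)\le\mathrm{in}_X(v)$. Placing a null node before $u$ shows that it does not depend on $v$ as long as $\mathrm{in}_X(v)\le\mathrm{out}_Y(u)$. Every element of $\Omega$ occurs as a label on both sides. Changing one end of the arc at a time, we conclude that $\mu'_{uv}=f_{XY}(\mu_{uv})$ for some function $f_{XY}$ on $\Omega$.

Now place $v\in Y$ between two null nodes, in both directions. This gives
$$f_{XY}(\mathrm{in}_X(v))+f_{YZ}(\mathrm{out}_Z(v))=f_{ZY}(\mathrm{in}_Z(v))+f_{YX}(\mathrm{out}_X(v)),$$
since both sides equal $\tau'(v)$. Subtracting this identity for a null node, we obtain the same identity for the functions $g_{XY}=f_{XY}-f_{XY}(0)$.

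The first three kinds of quadruples in (5) show that $g_{XY}=g_{YZ}=g_{ZY}=g_{YX}$. The last kind shows that this function is additive along the chain, so it equals $\theta w$. Taking $(X,Y)=(A,B)$ gives $\Delta_{c'}=\theta\Delta_c$, and Lemma 5 applies. □

### 4.3 Upper bounds and the exponential cases

A *potential* $\varphi$ is a real function on the states, extended by zero to the source and the sink. For a transition $\alpha$, let $\partial\varphi(\alpha)$ be the value at its head minus the value at its tail. Let $c^\varphi_e$ be the maximum of $\partial\varphi$ over the copies of $e$, and call the copies attaining it *tight*.

By telescoping, $(c^\varphi)^Tx\ge0$ is valid, and its tight tours are the source–sink paths of tight copies. A *tie* is an equation $\partial\varphi(\alpha)=\partial\varphi(\alpha')$ for two copies of the same arc.

**Lemma 9.** *A facet $F$ not induced by an inequality $x_e\ge0$ is induced by $c^\varphi$ for some potential $\varphi$. Let $\Lambda$ be the solution space of the ties between the tight copies of $\varphi$. If $\Lambda$ is spanned by integer potentials with absolute values at most $M$, then $F$ has height at most $2M$.*

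*Proof.* Let $c$ induce $F$. Give each copy of $e$ length $c_e$, and let $\varphi$ be the distance from the source. The sink is at distance zero. We have $\partial\varphi(\alpha)\le c_e$ for each copy $\alpha$ of $e$, with equality along the tours in $F$. Every arc $e$ lies on such a tour, since otherwise $F$ would be the face $x_e=0$. Hence $c=c^\varphi$.

For $\varphi'\in\Lambda$, let $c'_e$ be the common value of $\partial\varphi'$ on the copies of $e$ that are tight for $\varphi$. The map $\varphi'\mapsto c'$ is linear and sends $\varphi$ to $c$. Every $c'$ vanishes on $F$, by telescoping. For some member of the spanning set, $c'$ does not vanish on all of $P^=$. Then $c'$ or $-c'$ induces $F$, and it is integral with $\|c'\|_\infty\le2M$. □

By Cramer's rule, the kernel of an integer matrix is spanned by integer vectors whose entries are bounded by the largest absolute value of a minor, counting the empty minor as 1. It therefore suffices to bound the minors of systems of ties.

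*Proof of Theorems 1(ii) and 2(ii).*

**Upper bounds.** Clearly $\rho(k)\le\max(k,d)$. There are $O(k)$ states, and the coefficient vector of a tie has Euclidean norm at most 2. Hadamard's inequality and Lemma 9 give $h(k)=2^{O(k)}$.

The face induced by $c^\varphi$ is determined by the sign pattern of $\varphi$ with respect to the $O(k^2)$ hyperplanes defined by ties. An arrangement of $H$ hyperplanes in $\mathbb R^D$ has at most $(2H+1)^D$ sign patterns. Hence $\nu(k)=2^{O(k\log k)}$.

**Lower bounds.** We first check that Lemma 6 or Lemma 8 applies to clusters of size $k$. Theorem 1(ii) has three cases.

*Case 1* ($d\ge3$). Apply Lemma 7(a) to any link, with $\kappa=3$.

*Case 2* ($d=2$, and some $W$ has degree at least two in $\Gamma$). By Observation 1(b), $\iota(W)$ contains a link. Apply Lemma 7(a) with $q\ge1$ and $\kappa=2$.

*Case 3* ($d=1$, and $\Gamma$ has a cycle). A shortest cycle has length at most four. To recall this standard fact, note that the non-neighbors of a vertex in a chordless cycle induce a path. By Observation 1(a), each vertex is thus minimal or maximal among the vertices of the cycle, so the cycle is covered by two cliques. A triangle is handled by Lemma 8. For a 4-cycle with opposite vertices $W,W'$, the set $\iota(W)\cap\iota(W')$ contains a link. Apply Lemma 7(a) with $q\ge2$ and $\kappa=1$.

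In Theorem 2(ii), use Lemma 7(b) if $d\ge2$. Otherwise some $W$ has degree at least two in $\Gamma'$. Then $\iota(W)\cap\iota(C_{Balas})$ contains a link with $q\ge2$, and Lemma 7(a) applies with $\kappa=1$.

In every case, each addition chain with $\ell=\lfloor k/4\rfloor-2$ is encoded by a facet. For $w_i=2^i$, Observation 3 gives $\rho(k)\ge\ell+2$ and $h(k)\ge2^{\ell-2}$. The choices $w_i=w_{i-1}+w_j$ with $0\le j<i$ give $\ell!$ distinct chains, so $\nu(k)\ge\ell!/n^2$. This proves (1). □

### 4.4 Facets of polynomial height

It remains to prove Theorem 2(i), whose hypotheses we assume throughout this subsection. Let $C_{Balas}=\{\omega\}$. Define blocks and ports as in Subsection 3.2, for the order without $C_{Balas}$. Let $\{A_j,B_j\}$, $1\le j\le r$, be the two-cluster blocks, and let $J_j$ be the set of clusters in the blocks before $\{A_j,B_j\}$.

A port $p$ has an *early* and a *late* state, according to whether $\omega$ is still unvisited. Denote their potentials by $\varphi_p$ and $\varphi_p+\gamma_p$. The states at $\omega$ correspond to the ideals $J$ of the remaining order, and we denote their potentials by $\psi(J)$. Writing $+$ for the addition of a cluster to an ideal, put
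$$\lambda_j=\psi(J_j+A_j)+\psi(J_j+B_j)-\psi(J_j)-\psi(J_j+A_j+B_j),$$
$$\eta_v=\varphi_{v^2}-\varphi_{v^1}+\psi(J_j+C(v))-\psi(J_j+A_j+B_j)\qquad(v\in A_j\cup B_j).$$
We use $\lambda_j$ as a coordinate in place of $\psi(J_j+A_j)$, and $\eta_v$ in place of $\varphi_{v^2}$. This change is invertible over the integers, and every value of the potential is a signed sum of $O(1)$ new coordinates.

By Observation 2, the arcs in Table 1 have two copies, and all other arcs have one. The last column follows by substitution.

**Table 1.** Differences of $\partial\varphi$ between the two copies of an arc.

| Arc | Copies compared | Difference |
|---|---|---|
| from port $p$ to port $p'$ | late minus early | $\gamma_{p'}-\gamma_p$ |
| $(v,\omega)$, $v\in A_j\cup B_j$ | from $v^1$ minus from $v^2$ | $\eta_v$ |
| $(\omega,v)$, $v\in A_j\cup B_j$ | to $v^2$ minus to $v^1$ | $\eta_v+\gamma_{v^2}-\gamma_{v^1}-\lambda_j$ |

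**Lemma 10.** *We have $h(k)=O(k^r)$.*

*Proof.* Take any system of ties. Whenever it contains $\eta_v=0$, use this equation to eliminate $\eta_v$ from the other tie containing it, if present. Each $\eta$-column now has at most one nonzero entry, equal to 1. In the $\gamma$-columns, each row is zero or has one entry $1$ and one entry $-1$. So the matrix without the $\lambda$-columns is totally unimodular.

Each of the $r$ columns $\lambda_j$ has at most $2k$ nonzero entries, all equal to $-1$. Expanding a minor along these columns bounds its absolute value by $(2k)^r$. Return to the original coordinates and apply Lemma 9. □

**Lemma 11.** *Let $r\ge1$ and $K=\lfloor(k-1)/(r+1)\rfloor\ge2$. Then some facet encodes*
$$\Omega=\{iK^{j-1}:\ 0\le i\le K,\ 1\le j\le r\}.$$

*Proof.* We define a potential in the new coordinates. In every cluster of size $k$, choose for each $w\in\Omega$ a *flat* node, with $\gamma=w$ at all its ports. In both $A_j$ and $B_j$, choose $K$ further *step* nodes, with
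$$(\gamma_{v^1},\gamma_{v^2})=\big(iK^{j-1},\,(i+1)K^{j-1}\big)\qquad(0\le i<K).$$
This uses at most $(r+1)K+1\le k$ nodes per cluster. Make the remaining nodes flat with value 0. Put $\lambda_j=K^{j-1}$, set all other coordinates to zero, and let $c=c^\varphi$.

By Table 1, the following copies are tight:

- both copies of an arc between ports with equal $\gamma$;
- all copies of arcs entering $\omega$;
- the copy of $(\omega,v)$ leading to $v^1$, and also the one leading to $v^2$ if $v$ is a step node;
- the copy of any arc that has only one.

We claim that every state has a tight entering copy and a tight leaving copy. For states at ports, flat nodes provide them, except at the two ends of the sequence of blocks. At a port in the first position, the early state is entered from the source and the late state from $\omega$. At a port in the last position, the early state is left for $\omega$ and the late state for the sink. All these copies are in the list. Every state at $\omega$ is entered by a tight copy. It is left by a tight copy to a step node if its ideal is $J_j+A_j$ or $J_j+B_j$, and otherwise to the first position of the next block or to the sink. This proves the claim. Consequently, every tight copy lies on a tight tour.

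Let $c'$ vanish on all tight tours. All paths of tight copies from the source to a given state have the same $c'$-length, since they have a common tight continuation to the sink. These lengths define a potential $\varphi'$ with $\partial\varphi'(\alpha)=c'_e$ for every tight copy $\alpha$ of $e$. Thus $\varphi'$ satisfies all ties between tight copies. We mark its coordinates by primes.

Fix $w\in\Omega$. Every cluster has a port with $\gamma=w$ in each of its positions. Moreover, all exit ports of a block are joined to all entry ports of the next one, and there are at least two blocks because $m\ge5$. The ports with $\gamma=w$ therefore induce a connected graph. The first row of Table 1 now gives $\gamma'_p=f(\gamma_p)$ for a single function $f$ on $\Omega$.

At the step nodes, the other two rows give
$$f\big((i+1)K^{j-1}\big)-f\big(iK^{j-1}\big)=\lambda'_j\qquad(0\le i<K).$$
Hence $\lambda'_{j+1}=f(K^j)-f(0)=K\lambda'_j$ for $j<r$. It follows that $f(w)=f(0)+\theta w$ on $\Omega$, with $\theta=\lambda'_1$.

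For $a\in A_1$ and $b\in B_1$, evaluation on a tight copy of $(a,b)$ yields
$$c_{ab}=\varphi_{b^2}-\varphi_{a^1}+\max(0,\gamma_{b^2}-\gamma_{a^1}),$$
$$c'_{ab}=\varphi'_{b^2}-\varphi'_{a^1}+\theta\max(0,\gamma_{b^2}-\gamma_{a^1}).$$
Let $a_0,b_0$ be flat nodes of value 0. Then $\Delta_c(a,b)=\min(\gamma_{a^1},\gamma_{b^2})$ and $\Delta_{c'}=\theta\Delta_c$. So $c$ encodes $\Omega$, and Lemma 5 applies with $E'=E$. □

*Proof of Theorem 2(i).* If $r=0$, then $\Gamma$ is a star, and the claim follows from Theorem 3. If $r\ge1$, Lemma 11 and Observation 3 give $h(k)\ge K^r/4$ and $\rho(k)\ge K+1$, where $K=\Theta(k)$. The matching upper bounds are Lemma 10 and $\rho(k)\le k$. □

## 5 Conclusion

For every fixed order and depot size, we determined whether all facets of the PCGTS polytope arise by cloning from instances of bounded size. When they do, inequalities (3) or (4) complete the description, and they can be separated by minimum cut computations. When they do not, some facets distinguish a constant fraction of the nodes of a cluster and require exponentially large coefficients. This already happens for the asymmetric GTSP with four clusters, one of them a singleton. With a singleton free cluster, polynomial growth of every degree occurs as well.

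These results concern exact descriptions, and do not measure the quality of the bounds obtained from cluster-level cuts on practical instances. We also leave open the classification in which an arbitrary set of clusters is kept bounded while the others grow. In particular, we do not know whether $h(k)$ is then always either polynomially bounded or exponential.
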